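# Irreducibility of the Training Dynamics of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep linear networks are the standard model in which training is analyzed exactly. The known solutions decouple gradient flow into scalar equations or transform it into a linear system, and they need the input covariance to be white or aligned with the target. We show that for general data the flow does not decouple at all. The *order* of a function is the least $r$ such that it can be obtained by solving, one after another, nonlinear algebraic differential systems of dimension at most $r$ and linear systems of any dimension. Consider a network of depth at least two with $d\ge2$ inputs, $m\le d$ outputs, and no bottleneck. First, we prove that for almost all data and almost every balanced initialization, the loss curve has order exactly $md$. The same holds for every nonconstant polynomial statistic of the predictor. Second, we extend the lower bound to random unbalanced initializations of arbitrary architectures. Third, we show that from depth three on, whitening the inputs does not remove the obstruction. The proofs use the Galois group of the convergence rates at the optimum to reduce the problem to two scalar differential equations.

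## 1 Introduction

Training a neural network moves a large number of coupled parameters. A common way to understand such a system is to break it into small pieces, such as independent modes or a few order parameters, and to solve the pieces separately. This approach has been most successful for *deep linear networks*, where it explains plateaus, stagewise learning, and the role of initialization. However, the known decompositions need special data. We ask whether this is a limitation of the methods or a property of the dynamics.

### 1.1 Deep Linear Networks

**Gradient Flow.** A linear network of depth $L\ge2$ with widths $d=n_0,n_1,\dots,n_L$ has weights $W_j\in\mathbb R^{n_j\times n_{j-1}}$ and computes the predictor $W=W_L\cdots W_1$. We let $m=\min_j n_j$. Up to a constant, the square loss is
$$\ell(W)=\tfrac12\operatorname{tr}\big((W-Y)\Sigma(W-Y)^T\big),$$
where the positive definite matrix $\Sigma$ is the input covariance and $Y$ is the least-squares solution. With $G=(W-Y)\Sigma$, gradient flow reads
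$$\dot W_j=-(W_L\cdots W_{j+1})^T\,G\,(W_{j-1}\cdots W_1)^T. \tag{1}$$

The weights are *balanced* if $W_{j+1}^TW_{j+1}=W_jW_j^T$ for all $j$. This property is preserved by the flow [1]. For balanced weights, $A=W_LW_L^T=(WW^T)^{1/L}$ and $B=W_1^TW_1=(W^TW)^{1/L}$, and (1) gives the closed system
$$\dot W=-\sum_{j=1}^LA^{L-j}GB^{j-1},\qquad \dot A=-GW^T-WG^T,\qquad \dot B=-G^TW-W^TG. \tag{2}$$

**The Decoupling Problem.** Every analytic flow is locally trivial in suitable analytic coordinates, away from equilibria. Hence, we have to say which operations a decoupling may use. We use the classical hierarchy of Painlevé, as formalized in [13,17,9].

**Definition 1 (Order).** Let $f$ be analytic on an interval. It has *order at most $r$* if, on a complex disc around some point of the interval, there are fields of meromorphic functions
$$\mathbb C(t)=K_0\subseteq K_1\subseteq\dots\subseteq K_s\ni f,$$
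all closed under $d/dt$, such that each $K_i$ arises from $K_{i-1}$ by

1. an extension of transcendence degree at most $r$, or
2. adjoining a solution of a linear system $\dot y=\Lambda y$ of any size with $\Lambda$ over $K_{i-1}$, or
3. adjoining the values at $(g_1,\dots,g_q)\in K_{i-1}^q$ of the meromorphic functions on an abelian variety of dimension $q$, whenever they are defined.

Step 1 allows us to solve any system of $r$ first-order equations whose right-hand sides are algebraic in the unknowns and in everything computed before. The number of steps is unrestricted, and all coefficients may depend arbitrarily on the data and the initialization. Order $0$ already contains all formulas built from radicals, exponentials, logarithms, integrals, and hypergeometric and elliptic functions.

**Problem 1 (Decoupling).** Given an architecture, data $(\Sigma,Y)$, and an initialization, determine the order of the loss curve $t\mapsto\ell(W(t))$.

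### 1.2 Related Work

Saxe, McClelland, and Ganguli [15] showed that (1) splits into independent modes if the covariance, the target, and the weights are aligned. In the balanced case each mode solves one scalar equation, so the order is at most $1$. Fukumizu [6] solved the balanced two-layer flow for $\Sigma=I$ by a matrix Riccati equation, which gives order $0$. This solution was refined and extended to isotropic imbalance in [3,16,10,5], again for whitened inputs. Other covariances have been studied as perturbations of aligned ones [7] and at small initialization [18].

A second line of work determines the data-independent conservation laws of gradient flow [11] and asks when the flow closes in a given lower-dimensional representation [12]. These results concern reductions such as the one from (1) to (2). They leave open whether (2) can be broken up further in a data-dependent way.

The closest negative result is due to Park [14]. It uses variational equations and differential Galois theory to exclude Liouvillian solutions for a network with four parameters. It requires an activation function with a critical point, so it does not cover linear networks. We are not aware of a lower bound on the order that grows with the size of the network.

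Our tools have precedents in differential algebra. The treatment of linear and abelian steps in Lemma 2 goes back to Nishioka [13]. Jaoui [9, Theorem D] derives irreducibility from a nonresonant equilibrium that lies on no proper invariant subvariety of positive dimension, and applies this to generic vector fields. Lemma 3 is a variant of this criterion with a different proof. Specialization theorems for properties related to the one in Lemma 4 appear in [8,4].

### 1.3 Overview

Section 2 states our results, and Section 3 presents the tools. In Section 4 we derive the theorems from these tools. Section 5 lists open problems. Section 6 contains all remaining proofs.

## 2 Our Contribution

We solve Problem 1 for generic balanced networks without a bottleneck, and we prove lower bounds for randomly initialized networks.

### 2.1 Balanced Initialization

For balanced weights, $W(t)$ depends only on $W(0)$. So "almost every balanced initialization" refers to Lebesgue measure on $W(0)$.

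**Theorem 1.** *Let $L\ge2$, $d\ge2$, and $n_L=m$. For almost all $(\Sigma,Y)$ and almost every balanced initialization, the function $t\mapsto f(W(t))$ has order exactly $md$ for every nonconstant polynomial $f$.*

The theorem covers the training loss, the test loss, and each single prediction. Obtaining any one of them requires a nonlinear system with as many variables as $W$ has entries. For instance, take two layers, $784$ inputs, and $10$ outputs. The loss curve has order $0$ for $\Sigma=I$ and order $7840$ for almost every other covariance, however close to $I$.

### 2.2 Random Initialization

Standard initializations have a density on the weight space and are almost surely unbalanced. The lower bound persists for them.

**Theorem 2.** *Let $L\ge2$ and $d\ge2$, and let the other widths be arbitrary. For almost all $(\Sigma,Y)$ and almost every initialization, the loss curve and each entry of $W(t)$ have order at least $md$.*

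This also applies to bias-free ReLU networks with positive initial weights, trained on at least $d$ generic samples with positive coordinates. Their flow coincides with (1) on an initial time interval.

**Theorem 3.** *Let $L\ge3$, $n_0,n_1\ge2$, and $\Sigma=I$. For almost every $Y$ and almost every initialization, the loss curve has order at least $m\cdot\min\{n_0,n_1\}$.*

In particular, if all widths equal $d$, the order is at least $d^2$ even for whitened inputs.

## 3 Our Main Techniques

Throughout, $\Bbbk\subset\mathbb C$ is a countable algebraically closed field over which the given varieties, maps, and vector fields are defined. We view a polynomial vector field $X$ as a derivation. A variety is *invariant* if its ideal is stable under $X$.

Let $F\supseteq\Bbbk$ be a field and let $x$ be a point with coordinates in an extension of $F$. We write $\delta(x/F)$ for the transcendence degree of $F(x)$ over $F$. A point $x$ of an irreducible variety $M$ is *generic* if $\delta(x/\Bbbk)=\dim M$. An extension $F\subseteq F'$ is *free for $x$* if $\delta(x/F')=\delta(x/F)$. Equivalently, a transcendence basis of $F'/F$ stays algebraically independent over $F(x)$.

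**Definition 2 (Tame Points, Chains).** Let $\varphi_t(x)=e^{tX}x$ be the formal solution starting at $x$. Let $\mu(x/F)$ be the transcendence degree of its coordinates over $F((t))$, taken inside $F(x)((t))$. We call $x$ *tame* over $F$ if $\mu(x/F)=\delta(x/F)$.

An *$r$-chain* for $x$ is a sequence of fields $\Bbbk=F_0\subseteq\dots\subseteq F_s$ such that $x$ is tame over every $F_i$, and each step is free for $x$ or has transcendence degree at most $r$.

Geometrically, tameness means that the smallest $F$-variety containing $x$ remains algebraic while the flow moves it.

### 3.1 From Decouplings to Invariant Varieties

**Lemma 1.**

*(a) We always have $\mu(x/F)\ge\delta(x/F)$.*

*(b) If $F\subseteq F(x)$ are differential fields, $\Bbbk$ consists of constants, and $\dot x=X(x)$, then $x$ is tame over $F$.*

*(c) Let $\pi$ be a polynomial map such that $\pi(\varphi_t(x))$ solves a second polynomial vector field. If $x$ is tame over $F$, then so is $\pi(x)$. Hence, every $r$-chain for $x$ is an $r$-chain for $\pi(x)$.*

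*Proof.* (a) Take a relation over $F((t))$ among some coordinates of $\varphi_t(x)$. Scale it so that its coefficients lie in $F[[t]]$ and are not all divisible by $t$. Setting $t=0$ gives a nontrivial relation among the same coordinates of $x$.

(b) The Taylor map $u\mapsto\sum_ju^{(j)}t^j/j!$ is a field embedding. It sends $F$ into $F[[t]]$ and $x$ to $\varphi_t(x)$. Thus $\mu(x/F)\le\delta(x/F)$.

(c) The coordinates of $\pi(\varphi_t(x))$ lie in $F(\pi x)((t))$. Therefore
$$\mu(x/F)\ge\mu(\pi x/F)+\mu(x/F(\pi x))\ge\mu(\pi x/F)+\delta(x/F(\pi x)).$$
If $x$ is tame, this gives $\mu(\pi x/F)\le\delta(\pi x/F)$. ∎

**Lemma 2.** *Let $x(t)$ solve $\dot x=X(x)$ on an interval, and let $f$ have order at most $r\ge1$ on this interval. Then $x$, viewed as a tuple of meromorphic functions, has an $r$-chain of differential fields with $\mathbb C(f)\subseteq F_s$.*

**Lemma 3.** *Let $N$ be an irreducible invariant variety and let $x^*\in N(\Bbbk)$ be an equilibrium. Suppose a generic point $x$ of $N$ is tame over $F$ and $0<\delta(x/F)<\dim N$. Then $x^*$ lies on an irreducible invariant complex subvariety $Z\subset N$ with $0<\dim Z<\dim N$.*

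The proofs are in Sections 6.2 and 6.3.

### 3.2 Structure of the Balanced Flow

Let $m\le d$, $d\ge2$, and $L\ge2$. Let $N$ be the Zariski closure of the set of triples
$$(W,A,B)=(US^LV^T,\;US^2U^T,\;VS^2V^T),$$
where $U\in SO(m)$, the matrix $V$ consists of the first $m$ columns of an element of $SO(d)$, and $S$ is positive diagonal. The variety $N$ is irreducible of dimension $md$. It is invariant under (2), because balanced trajectories stay in this dense subset for a short time.

We call the data *independent* if $Y$ is the $m\times d$ diagonal matrix with entries $y_i=a_i^L$, where the complex numbers $a_1,\dots,a_m$ and $\Sigma_{kl}$, $k\le l$, are algebraically independent over $\mathbb Q$. We then assume that they lie in $\Bbbk$. Taking $U,V$ to be identity blocks and $S=\operatorname{diag}(a_i)$ gives an equilibrium $x^*\in N$ with $W=Y$.

**Proposition 1.** *For independent data, the only irreducible invariant complex subvarieties of $N$ through $x^*$ are $\{x^*\}$ and $N$.*

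*Idea of the Proof in Section 6.5.* Near $x^*$, an invariant variety corresponds to a subset of the $md$ eigenvalues of the linearized flow. Field automorphisms permute these eigenvalues and preserve algebraicity. There are enough automorphisms to leave only two candidates, a single eigenvalue and a single row of $W$. Each candidate would give a rational solution of a scalar linear differential equation that has none.

**Corollary 1.** *Suppose the data are independent and a generic point $x$ of $N$ has an $r$-chain with $\delta(x/F_s)<md$. Then $r\ge md$.*

*Proof.* By Lemma 3 and Proposition 1, each $\delta(x/F_i)$ is $0$ or $md$. So some step lowers it by $md$, and no step lowers it by more than $r$. ∎

### 3.3 Specialization

A decoupling of generic trajectories might degenerate on the balanced ones, so we cannot simply substitute balanced weights into it. However, chains survive such a degeneration.

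**Lemma 4.** *Let $x$ and $F_0\subseteq\dots\subseteq F_s$ be as in Lemma 2, and suppose the coordinates of $x$ are algebraically independent over $\Bbbk$. Let $M$ be an irreducible invariant variety. Then some generic point $\bar x$ of $M$ has an $r$-chain $\bar F_0\subseteq\dots\subseteq\bar F_s$ such that $f(x)\in F_s$ implies $f(\bar x)\in\bar F_s$ for all polynomials $f$ over $\Bbbk$.*

The proof is in Section 6.4.

## 4 Proofs of the Main Theorems

### 4.1 Balanced Networks (Proof of Theorem 1)

The entries of $A$ and $B$ are algebraic over those of $W$. By (2), $\mathbb C(t,W,A,B)$ is therefore a differential field of transcendence degree at most $md$ over $\mathbb C(t)$. This proves the upper bound.

For the lower bound, change the input and output coordinates orthogonally so that $Y$ is diagonal. If $m=d$, flip one output coordinate if necessary so that $\det W(0)>0$. By Fubini's theorem, almost all data become independent, for any choice of the complex roots $a_i$.

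For almost every initialization, the entries of $W(0)$ are algebraically independent over $\Bbbk$. Then the tuple of functions $x=(W,A,B)$ is a generic point of $N$, since any relation would persist to $t=0$.

Suppose $f(W(t))$ has order at most $r\ge1$, and take the chain from Lemma 2. Its last field contains $\mathbb C$ and the value of the nonconstant polynomial $f$ at $W$. Hence $\delta(x/F_s)<md$, and Corollary 1 gives $r\ge md$. ∎

### 4.2 Unbalanced Networks (Proof of Theorems 2 and 3)

*Proof of Theorem 2.* Fix real independent data $(\Sigma^*,Y^*)$ with $Y^*\in\mathbb R^{m\times d}$, and choose $\Bbbk$ accordingly. Regard $Y$ and the upper triangle of $\Sigma$ as additional coordinates of (1) with derivative zero. For almost all data and initializations, the coordinates of this system are algebraically independent over $\Bbbk$.

Let $M$ be the Zariski closure of the points
$$\Sigma=\Sigma^*,\quad Y=Y^*,\quad W_1=U_1SV^T,\quad W_j=U_jSU_{j-1}^T\ \ (j\ge2).$$
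Here $U_j\in SO(m)$, the matrices $S,V$ are as in Section 3.2, and all matrices are padded with zeros. The variety $M$ is irreducible.

The displayed weights are exactly the balanced ones with this zero pattern whose blocks have rank $m$ and, if square, positive determinant. Equation (1) preserves these conditions for a short time. Thus $M$ is invariant, and $\pi=(W,A,B)$, with the padding removed, maps $M$ dominantly to $N$ and solutions to solutions.

Let $f$ be the loss or an entry of the first row of $W$. On $M$, it is a nonconstant polynomial in the first $m$ rows of $W$. Suppose $f$ has order at most $r\ge1$ along the trajectory. Lemmas 2, 4, and 1(c) give an $r$-chain for the generic point $\pi(\bar x)$ of $N$ with $f(\bar x)\in\bar F_s$. Hence $\delta(\pi\bar x/\bar F_s)<md$, and Corollary 1 yields $r\ge md$. The other rows follow by permuting the outputs. ∎

*Proof of Theorem 3.* We freeze the first layer and let it play the role of the covariance. Let $d'=\min\{n_0,n_1\}$. Fix real independent data $(\Sigma^*,Y^*)$ for depth $L-1$, $d'$ inputs, and $m$ outputs, with $\Sigma^*$ positive definite. Consider the system with learning rates
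$$\dot W_j=-\eta_j\nabla_{W_j}\ell,\qquad\dot\eta_j=0,\qquad\dot Y=0. \tag{3}$$

Take a solution of (1) for which $Y$ and the initial weights are algebraically independent over $\Bbbk$. Choose positive $\gamma,c_1,\dots,c_{L-1}$ algebraically independent over the field generated by $\Bbbk$ and these numbers, and let $c_L=(c_1\cdots c_{L-1})^{-1}$. Then $c_jW_j(\gamma t)$ solves (3) with $\eta_j=\gamma c_j^2$. Its loss curve $\ell(W(\gamma t))$ has the same order as the original one. Its coordinates are algebraically independent over $\Bbbk$, because $\gamma$, the $c_j$, and the original initial weights are algebraic over their values at $t=0$.

Define $M$ by $\eta=(0,1,\dots,1)$, $W_1=(\Sigma^*)^{1/2}$, and $Y=Y^*(\Sigma^*)^{1/2}$, padded with zeros. Let layers $2,\dots,L$ range over the balanced family from the previous proof, with $d'$ inputs. On $M$, the loss and the flow are those of a network of depth $L-1\ge2$ with data $(\Sigma^*,Y^*)$. The previous argument gives the bound $md'$. ∎

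## 5 Future Work & Open Problems

For unbalanced weights we only prove lower bounds. We conjecture that, for generic data with $n_L\le n_0$, the true order is the dimension that remains after accounting for the conservation laws and the rotations of the hidden layers. Our theorems do not determine the order for whitened inputs in unbalanced two-layer networks or in balanced deeper ones.

Definition 1 uses training time as the independent variable. A change of time can save one dimension, and we do not know whether it can save more. It would also be useful to describe the exceptional null set of data, and to bound the error of approximate decouplings.

## 6 Full Proofs

### 6.1 Preliminaries

We use the following standard facts, all in characteristic zero.

- **(F1)** A formal power series is *algebraic* if it is algebraic over the field of rational functions. Algebraic series form a ring that is closed under partial derivatives, setting a variable to zero, and the implicit function theorem.
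- **(F2)** A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [2, Theorem 10.4].
- **(F3)** The irreducible components of an invariant variety are invariant.
- **(F4)** If an inhomogeneous linear differential equation with rational coefficients has an algebraic solution, then it has a rational one, namely the average of the conjugates.
- **(F5)** Every local subring of a field is dominated by a valuation ring of that field, and valuations extend to extension fields. The transcendence degree of a residue field extension is at most that of the extension. In the Gauss extension to new indeterminates, their residues are algebraically independent and generate the new residue field over the old one. Finitely generated torsion-free modules over a valuation ring are free.

### 6.2 Constructing Chains (Proof of Lemma 2)

We build a sequence of differential fields, so tameness follows from Lemma 1(b).

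The ideal of relations of $x$ over $\mathbb C$ has finitely many generators. Adjoin their coefficients to $\Bbbk$ one at a time. The step from the resulting field to $\mathbb C$ is free. Next adjoin $t$. Then follow the tower of Definition 1, keeping all auxiliary elements introduced on the way. Steps of type 1 still have transcendence degree at most $r$.

For a step $\dot y=\Lambda y$, enlarge the ambient field by a square matrix $T$ of new indeterminates with $\dot T=\Lambda T$. Adjoining $T$ is free for $x$. The entries of $T^{-1}y$ have derivative zero, so we can adjoin them one at a time. The resulting field contains $y$.

In a step of type 3, we adjoin a point $y$ of an abelian variety with logarithmic derivative $(\dot g_1,\dots,\dot g_q)$. Let $T$ be a generic point of this variety over the ambient field, and extend the derivation so that $T$ has the same logarithmic derivative. Adjoining $T$ is free. The coordinates of $y-T$ are constants, and we adjoin them one at a time. ∎

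### 6.3 A Fixed Point Argument (Proof of Lemma 3)

Since $\mu(x/F)<\dim N$, there are linearly independent $P_1,\dots,P_q\in\Bbbk[N]$ and $c_i\in F[[t]]$, not all zero, such that
$$\sum_ic_i(t)\,(e^{tX}P_i)(x)=0.$$
Each coefficient in $t$ is a polynomial relation for $x$ over $F$. So the identity holds on the whole smallest $F$-variety $V$ containing $x$, and $V$ has positive dimension.

For $j\ge1$, let $\mathcal H_j$ be the set of pairs $(z,J)$ such that

- $z\in N$, and $J$ is an ideal of codimension $j$ in the coordinate ring of $N$ that contains $\mathfrak m_z^j$, where $\mathfrak m_z$ is the maximal ideal of $z$;
- modulo $J$, the series $e^{tX}P_1,\dots,e^{tX}P_q$ are linearly dependent over the field of Laurent series.

After translating $z$ to the origin, $J$ is a point of a fixed Grassmannian. Both conditions are closed and defined over $\Bbbk$, the second being the vanishing of minors. Hence, the projection of $\mathcal H_j$ to $N$ is closed and defined over $\Bbbk$.

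Over an algebraic closure of $F(x)$, the local ring of $V$ at $x$ has positive dimension, so it has ideals of every finite codimension. Thus the projection contains the generic point $x$, and it is all of $N$.

The fibre over $x^*$ is therefore a nonempty complex projective variety. Since $x^*$ is an equilibrium, $e^{tX}$ is a one-parameter group of automorphisms of the finite-dimensional algebra $\mathbb C[N]/\mathfrak m_{x^*}^j$. The second condition now says that the $e^{tX}P_i$ are linearly dependent modulo $J$ for every $t\in\mathbb C$. So the group preserves the fibre.

Applying (F2) to the Zariski closure of the group gives an $X$-stable ideal $J$ in the fibre. Taking $t=0$, it contains a nonzero $P\in\operatorname{span}(P_i)$. It then contains the ideal $[P]=(P,XP,X^2P,\dots)$.

Consequently, the sets
$$\mathcal P_j=\big\{P\in\mathbb P(\operatorname{span}(P_i)):\ \dim\mathbb C[N]/([P]+\mathfrak m_{x^*}^j)\ge j\big\}$$
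are nonempty. They are closed, being given by rank conditions. They are also decreasing, because by Nakayama's lemma these dimensions increase strictly in $j$ until they become constant.

Hence some $P$ lies in all $\mathcal P_j$. The zero set of $[P]$ is invariant, is proper in $N$, and has positive dimension at $x^*$. By (F3), one of its components is the desired $Z$. ∎

### 6.4 Specializing Chains (Proof of Lemma 4)

For a valuation, we denote residues and residue fields by bars.

**Claim 1.** *Consider a valuation on $F(u)$ that is trivial on $\Bbbk$ and for which the point $u$ is integral. Then $\mu(\bar u/\bar F)\le\mu(u/F)$.*

*Proof.* Let $\mathcal O$ be the valuation ring of $F$. Choose coordinates of $\varphi_t(\bar u)$ that are algebraically independent over $\bar F((t))$. Let $f_1,\dots,f_q\in\mathcal O[u][[t]]$ be distinct monomials in the corresponding coordinates of $\varphi_t(u)$. We show that they are linearly independent over $F((t))$.

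Their residues are linearly independent. So there are $\bar F$-linear functionals $\bar\psi_1,\dots,\bar\psi_q$ on $\bar F[\bar u]$ which, applied coefficientwise, give $\det(\bar\psi_i\bar f_j)\ne0$. Say the coefficient of $t^e$ in this determinant is nonzero.

The coefficients of the $f_j$ up to $t^e$ generate a free $\mathcal O$-module, by (F5). Lift the $\bar\psi_i$ to $\mathcal O$-linear functionals on this module, and extend them to $F$-linear functionals $\psi_i$ on $F[u]$. The coefficient of $t^e$ in $\det(\psi_if_j)$ is then a unit, so the $f_j$ are linearly independent. ∎

**The Initial Valuation.** We use the deformation to the normal cone of $M$. Let $x$ have $n$ coordinates, and let $g=(g_1,\dots,g_q)$ generate the ideal $I$ of $M$. By invariance, $Xg=\Lambda g$ for a polynomial matrix $\Lambda$.

Adjoin a new transcendental constant $\varepsilon$ and replace each $F_i$ by $F_i(\varepsilon)$. Let $z=g(x)/\varepsilon$ and $u=(x,z)$. Then $u$ solves the system $\dot x=X(x)$, $\dot z=\Lambda(x)z$, which is defined over $\Bbbk$. By Lemma 1(b), $u$ is tame over every $F_i$. Each step is free for $u$ or has transcendence degree at most $r$.

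The domain $R=\Bbbk[\varepsilon,x,z]$ has dimension $n+1$, and $R/\varepsilon R=\bigoplus_jI^j/I^{j+1}$ contains the domain $\Bbbk[x]/I$. So some minimal prime $\mathfrak p$ over $\varepsilon R$ satisfies $\mathfrak p\cap\Bbbk[x]=I$. By Krull's principal ideal theorem, $\dim R/\mathfrak p=n$.

Take a valuation ring of $\Bbbk(\varepsilon,x)$ dominating $R_{\mathfrak p}$. Then $\bar x$ is a generic point of $M$, we have $\bar F_0=\Bbbk$, and for $F=F_0$
$$\delta(\bar u/\bar F)=\delta(u/F). \tag{4}$$

**Extending the Valuation.** We extend the valuation along the chain while preserving (4). Split each step of transcendence degree at most $r$ into steps of degree at most one. The intermediate fields need not be differential. Each step $F\subseteq F'$ is now of one of two kinds.

- *The step is free for $u$.* Take the Gauss extension from $F(u)$ to a transcendence basis of $F'/F$, and then any extension to $F'(u)$. By (F5), $\bar F\subseteq\bar F'$ is free for $\bar u$, so (4) persists.
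- *The step has degree one and lowers $\delta(u/F)$ by one.* Take any extension. Then $\delta(\bar u/\bar F')\ge\delta(\bar u/\bar F)-1=\delta(u/F')$, and the reverse inequality holds by (F5).

Claim 1 and (4) now give
$$\mu(\bar u/\bar F_i)\le\mu(u/F_i)=\delta(u/F_i)=\delta(\bar u/\bar F_i).$$
So the $\bar F_i$ form an $r$-chain for $\bar u$, and by Lemma 1(c) for $\bar x$. Finally, if $f(x)\in F_s$, then its residue $f(\bar x)$ lies in $\bar F_s$. ∎

### 6.5 Absence of Invariant Subvarieties (Proof of Proposition 1)

Let $\sigma_k=\Sigma_{kk}$, let $h=(\Sigma_{kl})_{k<l}$, and let $K=\mathbb Q(a,\sigma)$. By independence, we may treat $a$, $\sigma$, and $h$ as indeterminates. Set $a_k=0$ for $k>m$, and define
$$D_{ik}=\sum_{j=1}^La_i^{2(L-j)}a_k^{2(j-1)},\qquad D_i=\operatorname{diag}(D_{i1},\dots,D_{id}).$$

Near $x^*$, points of $N$ satisfy $A^L=WW^T$ and $B=W^TA^{1-L}W$. At $x^*$, the derivative of $A\mapsto A^L$ multiplies entry $(i,k)$ by $D_{ik}\neq0$. Since $\dim N=md$, it follows that $\xi=W-Y$ is a local coordinate on $N$, and $A,B$ are power series in $\xi$ over $\mathbb Q(a)$. By (2), the linearized flow acts on row $i$ of $\xi$ by
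$$\dot\xi_i=-\xi_i\Sigma D_i.$$

#### The Eigenvalues and Their Galois Group

At $h=0$, the eigenvalues are the numbers $-\sigma_kD_{ik}$. They are linearly independent over $\mathbb Q$. Indeed, for fixed $k$ and $i\ne k$, the monomial $a_i^{2L-2}$ occurs only in $D_{ik}$, and $D_{kk}\ne0$ if $k\le m$.

By Hensel's lemma, the eigenvalues for general $h$ are series $\lambda_{ik}\in K[[h]]$ with these constant terms. So they are linearly independent over $\mathbb Q$ as well. Let $E$ be the field they generate over $K(h)$, which we also view as a subfield of $\mathbb C$.

**Claim 2.** *The Galois group of $E/K(h)$ is $(S_d)^m$, where the $i$-th factor permutes $\lambda_{i1},\dots,\lambda_{id}$.*

*Proof.* Fix $i\le m$ and $l\ne i$. Consider the complex line on which $h_{il}$ is the only nonzero entry of $h$. On it, $\Sigma D_j$ is diagonal except for one $2\times2$ block, whose discriminant is
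$$(\sigma_iD_{ji}-\sigma_lD_{jl})^2+4h_{il}^2D_{ji}D_{jl}.$$
With $\vartheta_j=D_{ji}/D_{jl}$, this has two simple zeros, given by
$$4h_{il}^2=2\sigma_i\sigma_l-\sigma_i^2\vartheta_j-\sigma_l^2/\vartheta_j.$$

As $a_i\to\infty$, we have $\vartheta_i\to L$ and $\vartheta_j\to\infty$ for $j\ne i$. Hence $\vartheta_i\ne\vartheta_j$, and the zeros for row $i$ differ from those for all other rows. A loop from $h=0$ around one of them exchanges $\lambda_{ii}$ and $\lambda_{il}$ and fixes all other eigenvalues. Analytic continuation is an automorphism of $E/K(h)$, and these transpositions generate $(S_d)^m$. ∎

#### Reduction to Two Candidates

Index the eigenvalues by $e\in[m]\times[d]$. By Poincaré's formal linearization, there are formal coordinates $\zeta_e(\xi)$ with $X\zeta_e=\lambda_e\zeta_e$. They are unique once the coefficient of $\xi_e$ in $\zeta_e$ is $1$. Their construction only divides by nontrivial integer combinations of eigenvalues, which are units of $K[[h]]$. So their coefficients lie in $E\cap K[[h]]$.

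Distinct monomials in the $\zeta_e$ have distinct eigenvalues under $X$. Therefore, every $X$-stable ideal of $\mathbb C[[\xi]]$ is generated by such monomials. Its minimal primes have the form
$$\mathfrak p_I=(\zeta_e:e\notin I),\qquad I\subseteq[m]\times[d].$$
At $h=0$, the Jacobian of $\zeta$ at the origin is the identity. Hence $\mathfrak p_I$ defines a graph
$$\xi_e=\Phi^I_e(\xi_I),\qquad e\notin I,$$
again with coefficients in $E\cap K[[h]]$.

Call $I$ *algebraic* if all $\Phi^I_e$ are algebraic. By (F1), this holds if and only if $\mathfrak p_I$ is generated by algebraic series. Since $\mathfrak p_I+\mathfrak p_J=\mathfrak p_{I\cap J}$, algebraic sets are closed under intersection.

**Claim 3.** *If Proposition 1 fails, then $\{(1,1)\}$ is algebraic, or $m\ge2$ and the row $\{1\}\times[d]$ is algebraic.*

*Proof.* Let $Z\ni x^*$ be irreducible and invariant with $0<\dim Z<md$. Its ideal in $\mathbb C[[\xi]]$ has a minimal prime $\mathfrak p_I$ with $|I|=\dim Z$. On the corresponding graph, the coordinates $\xi$ have transcendence degree at most $\dim Z$, while the $\xi_I$ are independent. Thus $I$ is algebraic, nonempty, and proper.

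Extend an element of the Galois group to $\mathbb C$ and let it act on coefficients. It preserves $X$ and algebraicity, so it permutes the algebraic sets. The same holds for a permutation of $[m]$ acting simultaneously on the indices of $a$, $\Sigma$, and $\xi$. By Claim 2, the family of algebraic sets is therefore invariant under all permutations of $[m]\times[d]$ that map rows to rows.

Let $I(e)$ be the smallest algebraic set containing $e$. By transitivity, these sets all have the same size, which is less than $md$. If $e'\in I(e)$, then $I(e')\subseteq I(e)$, and so $I(e')=I(e)$. Hence they form an invariant partition.

Suppose a part contains elements of two different rows. Permuting one of these rows while fixing the other shows that the part contains both rows. By invariance, any two rows then lie in a common part, so the part is everything. This is impossible. Hence each part lies within a row, and by invariance under $S_d$ it is a singleton or the whole row. ∎

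If $I$ is algebraic, then a polynomial equation for $\Phi^I_e$ can be chosen over $E$, by linear algebra. So $\Phi^I_e$ is also algebraic as an element of $K[[h,\xi_I]]$, and (F1) applies to the variables $h$ too.

#### The Variational Equations

At $h=0$, the line on which only $w=W_{11}$ differs from its value in $Y$ is invariant. It is therefore the graph for $I=\{(1,1)\}$. Write $w=\alpha^L$, where $\alpha=a_1$ at $w=y_1$. On this line,
$$\dot w=-L\alpha^{2L-2}g,\qquad g=G_{11}=\sigma_1(w-y_1).$$

Let $b=a_2$ and $y_2=b^L$, and put
$$D=\frac{w^2-y_2^2}{\alpha^2-b^2},\qquad\beta=\frac{D}{L\alpha^{2L-2}},\qquad\kappa=\frac{\sigma_2}{\sigma_1}.$$
Let $p,q,\eta$ be first-order variations of $W_{12},W_{21},h_{12}$ along the line. If $m=1$, then $b=0$ and we omit $q$ and its equation.

The variations of $G_{12}$ and $G_{21}$ are $\sigma_2p+\eta(w-y_1)$ and $\sigma_1q$. From $B^L=W^TW$ and $A^L=WW^T$, the variations of $(B^j)_{12}$ and $(A^j)_{21}$ are
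$$\frac{\alpha^{2j}-b^{2j}}{w^2-y_2^2}(wp+y_2q)\qquad\text{and}\qquad\frac{\alpha^{2j}-b^{2j}}{w^2-y_2^2}(wq+y_2p).$$
We insert these into (2), use
$$\sum_{j=1}^L\alpha^{2(L-j)}\big(\alpha^{2(j-1)}-b^{2(j-1)}\big)=L\alpha^{2L-2}-D,$$
and divide by $\dot w$. This gives
$$\begin{aligned}\frac{dp}{dw}&=\frac{\beta\kappa\,p}{w-y_1}+(1-\beta)\frac{wp+y_2q}{w^2-y_2^2}+\frac{\beta\eta}{\sigma_1},\\[2pt]\frac{dq}{dw}&=\frac{\beta\,q}{w-y_1}+(1-\beta)\frac{wq+y_2p}{w^2-y_2^2}.\end{aligned} \tag{5}$$
Let $\beta_0$ be the value of $\beta$ at $w=y_1$. Note that $\beta=1/L$ at $b=0$, and that $\kappa$ is transcendental.

**Claim 4.** *The set $I=\{(1,1)\}$ is not algebraic.*

*Proof.* Suppose it is. Let $p,q$ be the derivatives of $\Phi^I_{12},\Phi^I_{21}$ with respect to $h_{12}$ at $h=0$. They are algebraic series in $w-y_1$ without constant term, and they solve (5) with $\eta=1$.

The recursion for their $j$-th coefficients divides by $j-\beta_0\kappa$ and $j-\beta_0$. Neither vanishes at $b=0$, since $L\ge2$. So we may set $b=0$. By (F1) and (F4), the equation
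$$L\frac{dp}{dw}=\Big(\frac{\kappa}{w-y_1}+\frac{L-1}{w}\Big)p+\frac1{\sigma_1}$$
then has a rational solution.

A pole of order $j$ at $y_1$ would force $-Lj=\kappa$, and one at $0$ would force $-Lj=L-1$. Poles elsewhere are impossible. So $p$ is a nonzero polynomial. The equation forces $p(0)=p(y_1)=0$, so its degree $j$ is at least $2$. Comparing leading coefficients gives $Lj=\kappa+L-1$, a contradiction. ∎

**Claim 5.** *If $m\ge2$, then the set $I=\{1\}\times[d]$ is not algebraic.*

*Proof.* Suppose it is, and set $h=0$. The graph for $I$ contains the invariant line. Let $\rho(w)$ be the restriction of $\partial\Phi^I_{21}/\partial\xi_{12}$ to this line. It is algebraic, and $\rho(y_1)=0$.

All other partial derivatives of $\Phi^I_{21}$ vanish on the line. For $\xi_{11}$, this holds because $\Phi^I_{21}$ vanishes there. For $\xi_{1k}$ with $k\ge3$, it follows from the symmetry that flips input $k$ and, if $k\le m$, output $k$.

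Since the graph is invariant, (5) with $\eta=0$ therefore preserves the relation $q=\rho p$. That is,
$$\frac{d\rho}{dw}=\frac{\beta(1-\kappa)}{w-y_1}\rho+\frac{(1-\beta)\,y_2}{w^2-y_2^2}(1-\rho^2).$$
The recursion for the coefficients of $\rho$ divides by $j-\beta_0(1-\kappa)$, which is nonzero at $b=0$. So all coefficients are regular at $b=0$ and divisible by $y_2=b^L$. Hence $\rho_1=(\rho/b^L)|_{b=0}$ is an algebraic solution of
$$L\frac{d\rho_1}{dw}=\frac{1-\kappa}{w-y_1}\rho_1+\frac{L-1}{w^2}.$$

By (F4), there is a rational solution. Comparing pole orders shows that it has a simple pole at $w=0$. Since $\kappa\ne1$, the right-hand side then has a nonzero residue at $0$. But the derivative of a rational function has no residues. ∎

Claims 3, 4, and 5 prove Proposition 1. ∎
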